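# The best network for stochastic dynamic job scheduling with interruptible setup times: An approach based on tight spans

Claude

*Autonomous unpublished manuscript*

## Abstract

In the job scheduling model of Tian and Shone (2025), a single server travels between demand points on a network, and the distance between two demand points determines the duration of an uninterrupted setup. Many networks give the same setup times. We ask whether one of them is best when setups can be interrupted. We show that one network, the integer tight span of the matrix of setup distances, minimizes the optimal long-run average holding cost simultaneously for all arrival rates, processing rates, switching rates and holding costs. Our main result is that all of this network is needed: for each of its edges we construct parameters under which every network lacking a copy of that edge is strictly worse. The tight span is therefore the unique smallest network that is always optimal. We deduce exactly when the setup times alone determine the optimal cost. We also show that trees cannot be improved, whereas lattice networks can be improved unless their setup times are those of a tree. Finally, we give setup times for which every network of subexponential size loses a factor of almost two for some parameters.

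*Keywords:* Job scheduling; dynamic programming; network design; tight span

## 1 Introduction

The control of a single server that attends several queues, and needs time to change between them, is a classical subject in operations research. Liu et al. (1992) established structural properties of optimal polling policies, Duenyas and Van Oyen (1996) developed index heuristics, and Bertsimas and Niño-Mora (1999) derived performance bounds. In this literature the setup times are usually part of the data, and a setup is carried out as a single operation.

Tian and Shone (2025) proposed a richer description. Job types are demand points in a graph, a setup is a journey through intermediate stages, and the server may change direction at any moment. The same authors have since used this description in machine maintenance (Tian and Shone (2026)). In both studies the network is given and the problem is to find a good policy.

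A network, however, contains more information than the setup times that it encodes. It also specifies which partial setups exist, and how far each is from every completed setup. Suppose that the setup times between job types are prescribed and that we are free to design the intermediate stages. Is there a best design, or does the answer depend on the demand? If there is a best design, how much of it is needed?

As an example, consider Figure 1. Both networks have four demand points, and an uninterrupted setup between any two of them has the same distribution in both. The extra stage on the right appears to be useless. Its distances to the demand points are the average of those of two opposite corners, so no weighted sum of distances is smaller there than at the best corner. Nevertheless, our results show that this stage strictly reduces the optimal cost for some parameters. They also show that no further stage or edge can ever help, unless it shortens a setup.

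```
1 ------- 2        1 ------- 2
|         |        |  \   /  |
|         |        |    o    |
|         |        |  /   \  |
4 ------- 3        4 ------- 3
```

*Figure 1: Two networks with the same setup times. The node marked o is an intermediate stage.*

The network on the right is an instance of a known construction. The *tight span*, or injective hull, of a metric space was introduced by Isbell (1964) and rediscovered by Dress (1984). Its integer version is studied in the theory of Helly graphs (Pesch (1987)) and can be exponentially large (Guarnera et al. (2020)). Chrobak and Larmore (1994) moved *virtual* servers through the tight span in order to design online algorithms for the $k$-server problem; see Larmore and Oravec (2006) for a survey. In that problem the extra points are an aid to analysis, since a real server can postpone every move at no cost. In our problem postponing a move makes jobs wait, and the extra points change the optimal value. Tight spans have also been used to restrict the search for optimal solutions in multiflow problems (Hirai (2010)) and in distance labeling (Wang (2026)).

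On the queueing side, the closest result that we know is due to Van Oyen (1997), who showed that stochastically shorter setups cannot increase the optimal cost. We use a similar imitation argument, but the networks that we compare have identical setup times. Berman et al. (1985) optimized the position of an idle server within a given network. To our knowledge, the choice of the network itself has not been studied.

Our contributions are the following:

- We show that among all networks with prescribed setup times there is a best one and a worst one, neither of which depends on the parameters. This follows quickly once the problem is connected with the tight span.
- We prove that every node and every edge of the best network is needed. This is our main result.
- We characterize the setup times for which the choice of network is irrelevant, and we determine whether trees and lattices can be improved. These are the two classes used in the experiments of Tian and Shone (2025).
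- We show that the choice of network can change the optimal cost by a factor arbitrarily close to two, and that avoiding this loss can require exponentially many intermediate stages.

Section 2 describes the model and a method for comparing networks. Section 3 identifies the best network and establishes its minimality. Section 4 quantifies the loss from using a smaller network, and Section 5 concludes. Longer proofs are in the appendices.

## 2 Problem Formulation

Let $D=\{1,\dots,d\}$, with $d\ge2$, be the set of *demand points*. A *setup matrix* is an integer-valued metric $\delta$ on $D$, and we write $M$ for its largest entry. A *network* is a finite connected graph $G=(V,E)$ with $D\subseteq V$. Its other nodes are *intermediate stages*, and its graph distance is $\delta_G$. We say that $G$ *realizes* $\delta$ if $\delta_G(i,j)=\delta(i,j)$ for all $i,j\in D$. Throughout, $\delta$ is fixed and all networks realize it. The *profile* of a node $v$ is the vector
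$$p_v=(\delta_G(v,i))_{i\in D}.$$

The dynamics are those of Tian and Shone (2025). Jobs reach the demand points in independent Poisson streams of rates $\lambda_i$. The state is $(v,x)$, where $v$ is the position of the server and $x_i$ is the number of jobs at $i$. The server may attempt to switch to an adjacent node, which succeeds at rate $\tau$, or it may stay where it is. If it stays at a non-empty demand point $i$, it completes jobs there at rate $\mu_i$. Decisions can be revised at any time, and cost accrues at rate $f(x)=\sum_i c_ix_i$.

A *parameter vector* $\omega$ consists of positive values of $\tau$ and of all $\lambda_i,\mu_i,c_i$, with $\sum_i\lambda_i/\mu_i<1$. Policies may use the history of the process and auxiliary randomization. Starting from an empty system with the server at demand point 1, we define
$$g^*(G,\omega)=\inf_\theta\ \limsup_{T\to\infty}\ \frac1T\,\mathbb E_\theta\int_0^T f(x(t))\,dt .$$
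We use the upper limit, as in Sennott (1999). This value is finite by Theorem 2.2 of Tian and Shone (2025). All rates are bounded, so results for discrete-time Markov decision processes apply after uniformization (Serfozo (1979)).

Let $J^G_\alpha(s)$ be the minimal expected cost from state $s$ when costs are discounted at rate $\alpha>0$. For the initial state $s$ above, the standard Abelian inequality gives
$$\limsup_{\alpha\downarrow0}\alpha J_\alpha^G(s)\le g^*(G,\omega).\tag{1}$$

We will sometimes use the *round-trip policy with base $u$*. It sends the server to node $u$ and then takes jobs one at a time in order of arrival. For each job, the server follows a shortest path from $u$, processes the job and returns to $u$. The system then behaves as an $M/G/1$ queue, except that each job leaves before the return journey.

We write $G\to G'$ if there is a map $\varphi$ from the nodes of $G$ to those of $G'$ that fixes every demand point and sends adjacent nodes to adjacent or equal nodes.

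**Lemma 2.1. (Transfer of policies.)** *If $G\to G'$, then $g^*(G',\omega)\le g^*(G,\omega)$ for every $\omega$. Also, $J^G_\alpha(v,x)$ is nondecreasing in $x$.*

*Proof.* Take a policy on $G$ started at $(v,x)$, and start the system on $G'$ at $(\varphi(v),x')$ with $x'\le x$. The controller on $G'$ simulates the system on $G$, using the same arrivals, and keeps its server at the image of the simulated server.

When the simulated server attempts a switch between nodes with different images, the real server attempts the corresponding switch, and the two completions are identified. When the simulated server processes a job at $i$ and the real queue at $i$ is non-empty, the two service completions are identified. In all other cases the real server stays where it is, and any simulated completion is generated by an independent clock.

No real queue ever exceeds its simulated counterpart. This proves the first claim, and taking $\varphi$ to be the identity proves the second. $\square$

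## 3 Optimal networks

### 3.1 The best and worst networks

By the triangle inequality, every profile belongs to the set
$$P=\{y\in\mathbb Z^D:\ y(i)+y(j)\ge\delta(i,j)\text{ for all }i,j\in D\}.$$
The case $i=j$ shows that vectors in $P$ are nonnegative. A pair $\{i,j\}$ of distinct demand points is *tight* for $y$ if $y(i)+y(j)=\delta(i,j)$.

The *hull* $H$ is the graph whose nodes are the coordinatewise minimal elements of $P$, with $y$ and $y'$ adjacent when $\|y-y'\|_\infty=1$. We identify demand point $i$ with the node $\delta(i,\cdot)$. This graph is the integer tight span of $\delta$. The following properties are classical (Isbell (1964), Dress (1984), Pesch (1987)), and Appendix A gives a short proof for completeness.

**Lemma 3.1.**

*(a) A vector $y\in P$ is a node of $H$ if and only if every demand point belongs to a pair that is tight for $y$. The only node with $y(i)=0$ is $i$.*

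*(b) There is a map $r$ from $P$ to the nodes of $H$ with $r(y)\le y$ and $\|r(y)-r(y')\|_\infty\le\|y-y'\|_\infty$.*

*(c) The hull is finite and connected, and $\delta_H(y,i)=y(i)\le M$. In particular, $H$ realizes $\delta$.*

*(d) If $y^0$ and $y^1$ are adjacent, then $y^1(z)=y^0(z)-1$ for some $z\in D$. For any such $z$, a pair $\{a,z\}$ that is tight for $y^0$ is also tight for $y^1$.*

At the other extreme is a network in which different setups share nothing. Call a pair $\{i,j\}$ *primitive* if no third demand point $k$ satisfies $\delta(i,k)+\delta(k,j)=\delta(i,j)$. Let $W$ be the network that joins each primitive pair $\{i,j\}$ by its own path of length $\delta(i,j)$. It realizes $\delta$, by the triangle inequality and induction on $\delta(i,j)$. In Figure 1, the left-hand network is $W$ and the right-hand network is $H$.

**Theorem 3.2. (Best and worst networks.)** *For every network $G$ and every parameter vector $\omega$,*
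$$g^*(H,\omega)\le g^*(G,\omega)\le g^*(W,\omega).$$

*Proof.* Profiles of adjacent nodes differ by at most one in each coordinate. By Lemma 3.1(b), the map
$$\pi(v)=r(p_v)\tag{2}$$
therefore shows that $G\to H$. Sending each path of $W$ onto a shortest path of $G$ with the same ends shows that $W\to G$. The result follows from Lemma 2.1. $\square$

We call $G$ *universally optimal* if $g^*(G,\omega)=g^*(H,\omega)$ for every $\omega$. Equivalently, no network with the same setup times is better than $G$ for any parameters.

### 3.2 Minimality of the hull

Holding costs are linear, so one might expect a small part of the hull to suffice. Indeed, the leading term of the cost in light traffic involves only a weighted sum of distances (see Lemma 4.1). Such a sum can never be uniquely minimized at a node like the center of Figure 1. Our main result shows that, despite this, nothing can be removed.

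**Theorem 3.3. (Every edge is needed.)** *For every edge $\{y^0,y^1\}$ of $H$ there is a parameter vector $\omega$, with $\mu_1=\dots=\mu_d=\tau$, that has the following property. Every network $G$ with $g^*(G,\omega)=g^*(H,\omega)$ contains an edge whose ends have profiles $y^0$ and $y^1$.*

The proof is given in Appendix B, and we outline it here. The edge lies on a shortest path from some demand point $a$ to another demand point $z$. We make jobs at $z$ infrequent, and all other jobs much rarer but more costly. The server then rests at $z$ and leaves as soon as another job appears. After processing a job at $a$, it returns along a shortest path, and its choice of path is governed by the risk of being diverted on the way.

Jobs accumulate at $z$ during a diversion, so the cost of a diversion is a strictly convex quadratic function of its length. We tune the parameters so that the expected cost of diversion favors $y^0$ when $z$ is empty, and $y^1$ when $z$ holds one job. An exchange argument shows that the most favorable nodes at successive distances from $z$ form a path. The server therefore passes through $y^0$, and if a job arrives at $z$ while it is there, its only optimal move is to $y^1$. The last step shows that a network unable to reproduce this behavior has a strictly larger average cost.

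**Corollary 3.4. (Uniqueness.)** *A universally optimal network has at least as many nodes and at least as many edges as $H$. Up to relabeling of intermediate stages, $H$ is the only universally optimal network with the minimum number of nodes. A network whose nodes have distinct profiles is universally optimal if and only if it contains $H$ as a subgraph, with the demand points in their places.*

*Proof.* Let $G$ be universally optimal. By Theorem 3.3, every edge of $H$, and hence every node of $H$, occurs among the profiles in $G$. This gives the two inequalities. If profiles in $G$ are distinct, these nodes and edges form a copy of $H$.

If $G$ has exactly as many nodes as $H$, then $v\mapsto p_v$ is a bijection onto the nodes of $H$. It sends edges to edges and reaches every edge, so it is an isomorphism. Finally, if $G$ contains $H$ then $H\to G$, and $G$ is universally optimal by Lemma 2.1 and Theorem 3.2. $\square$

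### 3.3 Special classes of networks

We can now say exactly when a network is only an encoding of its setup times.

**Corollary 3.5.** *All networks realizing $\delta$ have the same optimal cost for every $\omega$ if and only if each intermediate stage of $H$ has exactly two neighbors.*

For example, the condition holds when $d=2$. It fails for three demand points at mutual distance two, since the hull is then a star with three edges.

The experiments of Tian and Shone (2025) use two classes of networks: two clusters joined by a chain, which are trees, and subgraphs of a square lattice, which are bipartite. The two classes behave differently.

**Corollary 3.6.** *Every tree that realizes $\delta$ is universally optimal. If no tree realizes $\delta$, then no bipartite network is universally optimal.*

Both corollaries are proved in Appendix C.

## 4 The cost of using a smaller network

Theorem 3.3 shows that omitting part of the hull causes a loss, but that loss may be very small. In this section we show that it can also be large. We use the following form of the classical light-traffic bound (Berman et al. (1985), Bertsimas and van Ryzin (1991)). Define
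$$g_0(G,\omega)=\min_{v\in V}\ \sum_{i\in D}c_i\lambda_i\left(\frac{p_v(i)}{\tau}+\frac1{\mu_i}\right).$$

**Lemma 4.1.** *We have $g^*(G,\omega)\ge g_0(G,\omega)$. The ratio of these two quantities tends to one when all arrival rates are multiplied by a common factor that tends to zero. Moreover, $g_0(G,\omega)\le2g_0(H,\omega)$.*

Thus no network loses more than a factor of two in the light-traffic limit. The next result shows that almost all of this factor can be unavoidable for networks of moderate size.

**Theorem 4.2. (Exponentially many stages are needed.)** *Let $d\ge4$ be even and divide the demand points into pairs. Let $\delta$ equal 4 within each pair and 2 between all other distinct demand points.*

*(a) Every universally optimal network has at least $3^{d/2}$ intermediate stages, and this number is attained.*

*(b) Let $0<\eta<1$. For every network $G$ with fewer than $\exp(\eta^2d/16)$ nodes, there is a parameter vector $\omega$ such that*
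$$g^*(G,\omega)>(2-\eta)\,g^*(H,\omega).$$

The proofs are in Appendix D. For comparison, the network $W$ realizes these setup times with only $d(d-2)/2$ intermediate stages. For large $d$, the optimal policy on $W$, or on any other network of polynomial size, can be almost twice as costly as the optimal policy on the hull.

## 5 Conclusions

When setups are interruptible, the matrix of setup times does not in general determine the optimal holding cost. It does determine a best network, which can be designed without any knowledge of arrival rates, processing rates or costs. This network is the integer tight span, and it is the unique smallest network that is optimal for all parameters. Its nodes are the partial setups that cannot be brought closer to one job type without being moved further from another, and each of them is needed for some parameters.

Some questions remain open. For networks in which several nodes share a profile, Theorem 3.3 gives a necessary condition for universal optimality, and we have not shown that this condition is sufficient. We have determined the largest possible ratio between the costs of two networks only in the light-traffic limit. Finally, direction-dependent switching rates would call for a directed version of the hull.

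## Appendix A. Proof of Lemma 3.1

(a) Suppose that every $i$ lies in a tight pair $\{i,j\}$, and that $y'\in P$ satisfies $y'\le y$. Then $y'(i)\ge\delta(i,j)-y'(j)\ge y(i)$ for every $i$, so $y$ is minimal. In particular, $\delta(i,\cdot)$ is minimal.

Conversely, let $y$ be minimal. If $y(i)=0$, then $y\ge\delta(i,\cdot)$, so $y=\delta(i,\cdot)$ and every pair containing $i$ is tight. If $y(i)\ge1$ and no pair containing $i$ is tight, then $y(i)$ can be lowered by one within $P$, which is a contradiction.

(b) Let $r_i$ replace $y(i)$ by $\max\{0,\max_{j\ne i}(\delta(i,j)-y(j))\}$ and leave the other coordinates unchanged. This map preserves $P$, increases no coordinate and does not expand distances. Put $r=r_d\circ\dots\circ r_1$.

To see that $r(y)$ is minimal, let $y'\in P$ satisfy $y'\le r(y)$, and let $\tilde y$ be the vector obtained just after applying $r_i$. Since $y'\le\tilde y$,
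$$y'(i)\ge\max\Big\{0,\max_{j\ne i}(\delta(i,j)-\tilde y(j))\Big\}=\tilde y(i)\ge r(y)(i).$$
Hence $y'=r(y)$. Note also that $r$ fixes every node of $H$.

(c) By (a), coordinates of nodes are at most $M$, so $H$ is finite. Let $y$ be a node with $y(i)=n\ge1$. For any $j$, choosing a tight pair $\{j,k\}$ gives
$$y(j)=\delta(j,k)-y(k)\le\delta(i,j)+\delta(i,k)-y(k)\le\delta(i,j)+n.$$
Define $u(j)=\min\{y(j)+1,\ \delta(i,j)+n-1\}$. Then $\|u-y\|_\infty\le1$ and $u(i)=n-1$. Also $u\in P$, because $y+1\in P$, $\delta(i,\cdot)+n-1\in P$, and
$$(y(j)+1)+(\delta(i,k)+n-1)\ge\delta(j,i)+\delta(i,k)\ge\delta(j,k).$$
Thus $r(u)$ is a neighbor of $y$ whose $i$th coordinate is $n-1$. A coordinate changes by at most one along an edge, so $\delta_H(y,i)=y(i)$ by induction.

(d) Distinct minimal vectors are incomparable, so $z$ exists. If $\{a,z\}$ is tight for $y^0$, then $y^1(a)\ge\delta(a,z)-y^1(z)=y^0(a)+1$. Adjacency forces equality. $\square$

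## Appendix B. Proof of Theorem 3.3

### Step 1: Choice of parameters

By Lemma 3.1, we can choose $z$ with $y^1(z)=y^0(z)-1$, and $a$ such that $\{a,z\}$ is tight for both $y^0$ and $y^1$. Put $L=\delta(a,z)$, and define the *layers*
$$Y_n=\{y\text{ a node of }H:\ y(z)=n,\ y(a)=L-n\},\qquad 0\le n\le L.$$
Then $Y_0=\{z\}$ and $Y_L=\{a\}$. If $y\in Y_n$, the neighbors of $y$ that are closer to $z$ are exactly its neighbors in $Y_{n-1}$. Write $n_k=y^k(z)$, so that $y^k\in Y_{n_k}$ and $n_0=n_1+1$.

Let $w_j$ be the number of pairs that contain $j$ and are tight for both $y^0$ and $y^1$. For $k\in\{0,1\}$, these weights have two properties:

- **(W1)** $\sum_jw_jy(j)\ge\sum_jw_jy^k(j)$ for all $y\in P$.
- **(W2)** A node $y$ of $H$ that agrees with $y^k$ wherever $w_j>0$ is equal to $y^k$.

Property (W1) follows by summing the constraints of $P$ over the common tight pairs. For (W2), Lemma 3.1(d), applied in both directions, shows that $y^0(j)\ne y^1(j)$ implies $w_j>0$. Let $w_i=0$, and let $\{i,j\}$ be tight for $y^k$. If $w_j$ were zero, then $y^0$ and $y^1$ would agree at $i$ and $j$. The pair would then be tight for both, contradicting $w_i=0$. Hence $w_j>0$, and $y(i)\ge\delta(i,j)-y(j)=y^k(i)$. Thus $y\ge y^k$, and minimality gives (W2).

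Put $C=2M+2$, and for $j\ne z$ define
$$m_j=\delta(j,z)+1,\qquad \xi_j=y^0(j)-y^1(j),\qquad \zeta_j=C\xi_j+m_j+\tfrac12+y^0(j).$$
For small $\varepsilon>0$, take $\tau=\mu_1=\dots=\mu_d=1$ and
$$\lambda_z=\varepsilon,\qquad c_z=1-\varepsilon,$$
$$\lambda_j=\varepsilon^2\ell_j,\qquad \ell_j=w_j(1+\varepsilon\xi_j)+\varepsilon^2,\qquad c_j=C-\varepsilon\zeta_j\qquad(j\ne z).$$
We take $\varepsilon$ small enough that $\ell_j>0$ and $c_j>2M+1$ for $j\ne z$.

Steps 2–4 concern the system on $H$. All $O(\cdot)$ terms refer to $\varepsilon\downarrow0$. Their constants depend only on $\delta$, the chosen edge and a bound on the number of jobs in the states considered.

### Step 2: The optimality equation

Write $g=g^*(H,\omega)$, $J_\alpha=J^H_\alpha$ and $s_0=(z,0)$. The queue at $z$ is at least as long as an $M/M/1$ queue with a dedicated server, so $g\ge c_z\varepsilon/(1-\varepsilon)=\varepsilon$. Under the round-trip policy with base $z$, the mean wait before a job's trip begins is $O(\varepsilon)$, by the Pollaczek–Khinchine formula. The mean number of jobs is then at most $\varepsilon+O(\varepsilon^2)$ at $z$, and $O(\varepsilon^2)$ elsewhere. Hence
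$$g=\varepsilon+O(\varepsilon^2).\tag{3}$$

Now consider the round-trip policy with any base $u$. Each round trip, and the initial journey to $u$, consists of at most $2M+1$ exponential phases of rate one. For small $\varepsilon$ the load of the resulting $M/G/1$ queue is at most $1/2$. The expected cost of reaching $(u,0)$ from a state $s$ is therefore at most a constant $Q(s)$, independent of $u$ and $\varepsilon$. It follows that $J_\alpha(s)\le Q(s)+J_\alpha(u,0)$. Together with the monotonicity in Lemma 2.1, this gives
$$-Q(s_0)\le J_\alpha(s)-J_\alpha(s_0)\le Q(s).\tag{4}$$

We use Theorem 7.2.3 of Sennott (1999), which applies to countable state spaces with finite action sets and nonnegative costs. It states that if $\alpha J_\alpha(s_0)$ is bounded, and $J_\alpha(s)-J_\alpha(s_0)$ is bounded below by a constant and above by a finite function of $s$, uniformly in $\alpha$, then $\alpha J_\alpha(s)$ converges to the optimal average cost for every $s$. The first hypothesis holds because the round-trip policy has finite average cost, and the others are (4). Thus $\alpha J_\alpha(s)\to g$.

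Let $N(s)$ consist of $s$ and all states obtainable from $s$ by completing one switch or one service. We call these the *successors* of $s$. Let $s+e_i$ denote $s$ with one more job at $i$. Since all completion rates equal one, the discounted optimality equation is
$$\alpha J_\alpha(s)=f(s)+\sum_i\lambda_i[J_\alpha(s+e_i)-J_\alpha(s)]+\min_{s'\in N(s)}J_\alpha(s')-J_\alpha(s).\tag{5}$$
Including $s$ in $N(s)$ at a non-empty demand point does not change the minimum, by monotonicity.

By (4), there is a sequence of values $\alpha\downarrow0$ along which $J_\alpha(s)-J_\alpha(s_0)$ converges for every $s$, to a limit $h(s)$. Equation (5) has finitely many terms, so
$$g=f(s)+\sum_i\lambda_i[h(s+e_i)-h(s)]+\min_{s'\in N(s)}h(s')-h(s).\tag{6}$$
Also $h(s_0)=0$, and $h(s)=O(1)$ for each fixed $s$. We call a successor of $s$ *optimal* if it minimizes $h$ over $N(s)$.

### Step 3: A first approximation

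Write $(y,k)$ for the state with the server at $y$, with $k$ jobs at $z$ and no others. Write $(y,k,j)$ for the same state with one additional job at $j\ne z$. Let $S_K$ be the finite set of all such states with $k\le K$. This set is closed under taking successors. Define
$$B(n,k)=\frac{k(k+1)}2+kn+\varepsilon\frac{n(n+1)}2,$$
$$F(y,k)=B(y(z),k),\qquad F(y,k,j)=c_j\,(y(j)+1)+B(y(j)+m_j,k).$$

The *target* of $(y,k)$ is $z$, and the target of $(y,k,j)$ is $j$. For $s\ne s_0$, a successor is *direct* if it moves the server one step closer to the target or, when the server is already there, completes a service at the target.

**Lemma B.1.** *For each fixed $K$, we have $h=F+O(\varepsilon^2)$ on $S_K$. For small $\varepsilon$, every optimal successor of a state in $S_K\setminus\{s_0\}$ is direct.*

*Proof.* Put $b(y,k)=k+\varepsilon y(z)$ and $b(y,k,j)=c_j+k+\varepsilon(y(j)+m_j)$. Since $B(n,k+1)-B(n,k)=k+1+n$, we have
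$$b(s)=f(s)+\varepsilon[F(s+e_z)-F(s)]-\varepsilon.\tag{7}$$
Since also $B(n,k)-B(n-1,k)=k+\varepsilon n$, a direct successor $s'$ satisfies $F(s)-F(s')=b(s)$.

For $s\ne s_0$, every other successor satisfies
$$F(s)-F(s')\le b(s)-\varepsilon.\tag{8}$$
Indeed, $b(s)\ge\varepsilon$, and neither leaving the state unchanged nor making a non-direct switch lowers $F$. The only remaining possibility is a service at $z$ in state $(z,k,j)$. This lowers $F$ by $k+2\delta(j,z)+1$, which is less than $k+c_j$, so (8) holds again.

Let $E_K=\max_{S_K}|h-F|$, which is $O(1)$. By (3), (6) and (7), for $s\in S_K$,
$$\Big|\,h(s)-\min_{N(s)}h-b(s)\Big|\le R_K,\qquad\text{where }R_K=2\varepsilon E_{K+1}+O(\varepsilon^2).\tag{9}$$

Following direct successors from $s$ leads to $s_0$ in at most $|S_K|$ steps. By (9), each step lowers $h$ by at most $R_K$ more than it lowers $F$. Hence
$$h(s)-F(s)\le|S_K|R_K.$$
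Next, follow optimal successors from $s$ for as long as $h$ strictly decreases. This ends within $|S_K|$ steps at a state $s^*$ with $h(s^*)=\min_{N(s^*)}h$, so that $b(s^*)\le R_K$. Each step lowers $h$ by at least the decrease in $F$ minus $R_K$. Hence
$$h(s)-F(s)\ge h(s^*)-F(s^*)-|S_K|R_K.$$

We apply these bounds twice. Initially $R_K=O(\varepsilon)$, so $s^*$ contains no jobs. For adjacent nodes $y,y'$, inequality (9) gives $h(y,0)-h(y',0)\le O(\varepsilon)$. As $H$ is connected and $h(s_0)=0$, we get $h(y,0)=O(\varepsilon)$ for every $y$. Also $F(y,0)=O(\varepsilon)$. Therefore $E_K=O(\varepsilon)$ for every fixed $K$.

It now follows that $R_K=O(\varepsilon^2)$. For small $\varepsilon$ this forces $s^*=s_0$, and so $E_K=O(\varepsilon^2)$. The claim about optimal successors follows from (8). $\square$

### Step 4: The choice among shortest paths

For $y\in P$, define
$$\Psi_k(y)=\sum_{j\ne z}\ell_j\big[c_j\,(y(j)+1)+B(y(j)+m_j,k)\big].$$
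Each summand is strictly increasing and strictly convex in $y(j)\ge0$. Up to a constant, the $j$th summand equals
$$\ell_j\Big[\big(c_j+k+\varepsilon(m_j+\tfrac12)\big)\,y(j)+\tfrac\varepsilon2\,y(j)^2\Big].$$
Substituting the parameters from Step 1 gives, on the nodes of $H$ and for $k\le2$,
$$\Psi_k(y)=\mathrm{const}+(C+k)\sum_{j\ne z}w_jy(j)+\frac\varepsilon2\sum_{j\ne z}w_j\big(y(j)-y^0(j)+k\xi_j\big)^2+O(\varepsilon^2),\tag{10}$$
where the constant does not depend on $y$. For $k\in\{0,1\}$ we have $y^0(j)-k\xi_j=y^k(j)$. Nodes in the same layer agree at $z$, so (W1) and (W2) yield
$$\Psi_k(y)-\Psi_k(y^k)\ge\frac\varepsilon2-O(\varepsilon^2)\qquad\text{for }y\in Y_{n_k}\setminus\{y^k\},\ k\in\{0,1\}.\tag{11}$$

The next lemma uses an exchange argument of a kind familiar from discrete convex analysis (Murota (2003)).

**Lemma B.2.** *If $y$ minimizes $\Psi_k$ on $Y_n$ and $y'$ minimizes $\Psi_k$ on $Y_{n-1}$, then $y$ and $y'$ are adjacent.*

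*Proof.* Suppose that $\|y-y'\|_\infty\ge2$. Let $u(j)$ be the point of $[y'(j)-1,\,y'(j)+1]$ nearest to $y(j)$. Define $u'(j)$ in the same way, with $y$ and $y'$ interchanged.

We claim that $u\in P$. If $u(i)<y(i)$, then $u(i)=y'(i)+1$. Since $u(j)\ge y'(j)-1$ for every $j$, all constraints involving $i$ then hold. The remaining constraints hold because $y\in P$. By symmetry, $u'\in P$.

The coordinates $a$ and $z$ are unchanged in passing from $y$ to $u$. The pair $\{a,z\}$ is tight, so $r$ cannot lower these coordinates either. Thus $r(u)\in Y_n$, and likewise $r(u')\in Y_{n-1}$.

In each coordinate where $y$ and $y'$ differ by at least two, passing to $u$ and $u'$ raises the smaller of the two values by one and lowers the larger by one. The other coordinates are unchanged. Monotonicity and strict convexity give
$$\Psi_k(r(u))+\Psi_k(r(u'))\le\Psi_k(u)+\Psi_k(u')<\Psi_k(y)+\Psi_k(y'),$$
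which is a contradiction. $\square$

**Lemma B.3.** *For small $\varepsilon$, every path of optimal successors from $(a,0)$ to $s_0$ passes through $(y^0,0)$. Moreover, the only optimal successor of $(y^0,1)$ is $(y^1,1)$.*

*Proof.* Let $y\in Y_n$ with $n\ge1$, and let $l\le2$. By Lemma B.1, any optimal successor of $(y,l)$ has the form $(y^+,l)$ with $y^+\in Y_{n-1}$. Put $A=1+\sum_i\lambda_i$. Applying Lemma B.1 to the states $(y,l,j)$ in (6) gives
$$A\,h(y,l)=(1-\varepsilon)l-g+\varepsilon h(y,l+1)+\varepsilon^2\Psi_l(y)+h(y^+,l)+O(\varepsilon^4).\tag{12}$$

For $y\in Y_n$, define
$$X_l(y)=h(y,l)-\min_{y'\in Y_n}h(y',l)\ \ge0.$$
Since $F(\cdot,l)$ is constant on each layer, $X_l=O(\varepsilon^2)$ for $l\le3$. Also, $X_l$ vanishes on the singletons $Y_0$ and $Y_L$.

Fix $k\in\{0,1\}$, and let $\gamma_n$ minimize $\Psi_k$ on $Y_n$. By Lemma B.2, $(\gamma_{n-1},l)$ is a successor of $(\gamma_n,l)$. We subtract (12) for $\gamma_n$ from (12) for $y$, and use $X_{l+1}(y)\ge0$, to obtain
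$$A[X_l(y)-X_l(\gamma_n)]\ge\varepsilon^2[\Psi_l(y)-\Psi_l(\gamma_n)]+X_l(y^+)-\varepsilon X_{l+1}(\gamma_n)-X_l(\gamma_{n-1})-O(\varepsilon^4).\tag{13}$$
Choosing $y\in Y_n$ with $X_l(y)=0$ gives
$$X_l(\gamma_n)\le\varepsilon^2\Big[\Psi_l(\gamma_n)-\min_{Y_n}\Psi_l\Big]+\varepsilon X_{l+1}(\gamma_n)+X_l(\gamma_{n-1})+O(\varepsilon^4).\tag{14}$$

First take $l=k+1$ in (14). By (10), for small $\varepsilon$ the node $\gamma_n$ minimizes the integer $\sum_{j\ne z}w_jy(j)$ on $Y_n$. The bracket is therefore $O(\varepsilon)$, again by (10), and induction on $n$ gives $X_{k+1}(\gamma_n)=O(\varepsilon^3)$.

Next take $l=k$. The bracket is now zero, and induction gives $X_k(\gamma_n)=O(\varepsilon^4)$. Substituting both estimates into (13), we find that
$$A\,X_k(y)\ge\varepsilon^2\Big[\Psi_k(y)-\min_{Y_n}\Psi_k\Big]+X_k(y^+)-O(\varepsilon^4)\qquad(y\in Y_n,\ n\ge1).\tag{15}$$
Together with (11), this shows that for small $\varepsilon$,
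$$X_k(y)\ge\varepsilon^3/4\qquad\text{for all }y\in Y_{n_k}\setminus\{y^k\}.\tag{16}$$
If $n_k=0$, this statement is vacuous.

Now $X_0(a)=0$, and (15) gives $X_0(y^+)\le AX_0(y)+O(\varepsilon^4)$. Thus $X_0=O(\varepsilon^4)$ along any path of optimal successors from $(a,0)$ to $s_0$. Such a path meets every layer, and by (16) it must meet $Y_{n_0}$ at $y^0$.

Finally, (16) shows that $y^1$ is the unique minimizer of $h(\cdot,1)$ on $Y_{n_1}$. As $y^1$ is adjacent to $y^0$, the second claim follows. $\square$

### Step 5: Comparison with an arbitrary network

Fix $\varepsilon$ so small that Lemma B.1 (with $K=3$) and Lemma B.3 hold, and $g<1-\varepsilon$. This fixes $\omega$, independently of $G$. Let $G$ be a network that has no edge with end profiles $y^0$ and $y^1$. We show that $g^*(G,\omega)>g$.

Extend the map (2) to states by $\pi(v,x)=(\pi(v),x)$. For a deterministic stationary policy $\theta$ on $G$, let $\theta(s)$ be the state that results when the action chosen at $s$ is completed. If the server idles, put $\theta(s)=s$. Then $\pi(\theta(s))\in N(\pi(s))$.

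Let $S'$ be the finite set of states on $G$ with at most two jobs. Call $s\in S'$ *bad* for $\theta$ if $\pi(\theta(s))$ is not an optimal successor of $\pi(s)$.

**Lemma B.4.** *Under any deterministic stationary policy on $G$, a bad state can be reached from every empty state by transitions of positive rate within $S'$.*

*Proof.* Suppose that no bad state can be reached in this way from the empty state $(v,0)$. Then every completion in the following sequence of events projects to an optimal successor.

Let a job arrive at $a$, followed by completions only. By Lemma B.1, this job is eventually processed, which leaves the system on $G$ in state $(a,0)$. By Lemma B.3, further completions lead to a state $(v_0,0)$ with $\pi(v_0)=y^0$. Now let a job arrive at $z$. By Lemma B.3, the next completion leads to $(v_1,1)$, where $v_1$ is adjacent to $v_0$ and $\pi(v_1)=y^1$.

It remains to identify the profiles of $v_0$ and $v_1$. Let $k\in\{0,1\}$ and $j\ne z$. If a job arrives at $j$ in state $(v_k,k)$, then by Lemma B.1 the server makes exactly $y^k(j)$ switches and then completes a service at $j$. Hence $\delta_G(v_k,j)\le y^k(j)$. Similarly, from the reachable state $(v_k,1)$ it makes exactly $y^k(z)$ switches and then completes a service at $z$.

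Thus $p_{v_k}\le y^k$, and minimality gives $p_{v_k}=y^k$. This contradicts the assumption on $G$. $\square$

The path in Lemma B.4 can be taken to have at most $|S'|$ transitions. All positive rates are bounded away from zero, and the total rate is at most $A$. Consequently there is a constant $\kappa>0$, independent of $\theta$, such that from any empty state the expected time spent in bad states during $[0,1]$ is at least $\kappa$.

Take $\alpha$ in the sequence from Step 2, and let $\theta$ be a deterministic stationary policy that is $\alpha$-discount optimal on $G$. Define
$$\sigma(s)=J_\alpha(\pi(\theta(s)))-\min_{N(\pi(s))}J_\alpha\ \ge0.$$
Recall that $S'$ is finite and that $J_\alpha-J_\alpha(s_0)\to h$. Hence there is a constant $\beta>0$, independent of $\theta$ and $\alpha$, such that $\sigma\ge\beta$ at every bad state once $\alpha$ is small enough.

Let $\mathcal L$ be the generator of the process on $G$ under $\theta$. Equation (5) states that
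$$\alpha\,(J_\alpha\circ\pi)=f-\sigma+\mathcal L(J_\alpha\circ\pi).$$
The function $J_\alpha$ grows at most linearly in the queue lengths, so Dynkin's formula applies. Starting from the initial state $s$ of Section 2, for which $\pi(s)=s$, we obtain
$$J^G_\alpha(s)-J_\alpha(s)=\mathbb E\int_0^\infty e^{-\alpha t}\sigma(s(t))\,dt\ \ge\ \beta\,\mathbb E\int_0^\infty e^{-\alpha t}\mathbf 1\{s(t)\text{ bad}\}\,dt.$$
The last integral is at least $\int_0^\infty\!\int_0^1e^{-\alpha(t+u)}\mathbf 1\{s(t+u)\text{ bad}\}\,du\,dt$. By the Markov property, its expectation is therefore at least
$$\kappa e^{-\alpha}\,\mathbb E\int_0^\infty e^{-\alpha t}\mathbf 1\{s(t)\text{ empty}\}\,dt.$$
Every non-empty state has cost rate at least $1-\varepsilon$, so
$$\alpha J^G_\alpha(s)-\alpha J_\alpha(s)\ \ge\ \beta\kappa e^{-\alpha}\left(1-\frac{\alpha J^G_\alpha(s)}{1-\varepsilon}\right).$$

Suppose that $g^*(G,\omega)\le g$, and let $\alpha\downarrow0$ along the sequence. By (1) and Step 2, the left-hand side has upper limit at most zero. The right-hand side has lower limit at least $\beta\kappa\,(1-g/(1-\varepsilon))$, which is positive. This contradiction proves Theorem 3.3. $\square$

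## Appendix C. Proofs of Corollaries 3.5 and 3.6

*Proof of Corollary 3.5.* By Theorem 3.2, all networks have the same cost for every $\omega$ if and only if $W$ is universally optimal.

We first note that the nodes of $W$ have distinct profiles. A demand point is identified by its zero coordinate. Let $v$ be an interior node of the path joining a primitive pair $\{i,j\}$. Any node with the same profile lies on a shortest path from $i$ to $j$. By primitivity, that path contains no other demand point, so it is the path containing $v$. The distance to $i$ then identifies the node as $v$.

Also, by Lemma 3.1(a) and (c), every intermediate stage of $H$ lies in the interior of a shortest path between two demand points. It therefore has at least two neighbors. If $W$ is universally optimal, then it contains $H$ by Corollary 3.4, so each such stage has exactly two neighbors.

Conversely, suppose that each intermediate stage of $H$ has exactly two neighbors. Then $H$ is a union of internally disjoint paths between demand points, whose interior nodes are intermediate stages. Each of these paths is either a single edge or part of a shortest path between demand points, and so is itself a shortest path. Mapping each onto a shortest path of $W$ with the same ends shows that $H\to W$. By Lemma 2.1, $W$ is universally optimal. $\square$

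*Proof of Corollary 3.6.* Let $G$ be a tree and let $y$ be a node of $H$. The balls of radius $y(i)$ around the demand points $i$ intersect pairwise, because $y\in P$. Pairwise intersecting subtrees of a tree have a common node, so some node $\varphi(y)$ has profile at most $y$. By minimality its profile equals $y$, and in particular $\varphi$ fixes $D$.

If $y^0$ and $y^1$ are adjacent, take $a$ and $z$ as in Lemma 3.1(d). Then $\varphi(y^0)$ and $\varphi(y^1)$ are consecutive nodes on the unique path from $a$ to $z$. Hence $H\to G$, and $G$ is universally optimal.

Now suppose that $G$ is bipartite and universally optimal. Along an edge of $G$, every coordinate of the profile changes by exactly one. By Theorem 3.3, the same is true in $H$.

Fix $z\in D$, and let $y'$ and $y''$ be neighbors of a node $y$ of $H$ that are both closer to $z$. The vector $(y'+y'')/2$ is integral, belongs to $P$, and is within distance one of each of $y$, $y'$ and $y''$. Its image $u$ under $r$ is also within distance one of these three nodes. It follows that $u(z)=y(z)-1=y'(z)=y''(z)$. Adjacent nodes of $H$ differ in every coordinate, so $y'=u=y''$.

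Thus every node other than $z$ has exactly one neighbor closer to $z$, and every edge arises in this way. Hence $H$ is a tree, and it realizes $\delta$. $\square$

## Appendix D. Proofs of Lemma 4.1 and Theorem 4.2

*Proof of Lemma 4.1.* Suppose that a job arrives at $i$ while the server is at $v$. It cannot leave until $p_v(i)$ switches and one service at $i$ have been completed. Under any policy, its sojourn time is therefore stochastically at least a sum $T_{v,i}$ of independent exponential times, with mean $p_v(i)/\tau+1/\mu_i$. Since arrivals are Poisson,
$$\alpha J^G_\alpha(s)\ge\min_v\sum_ic_i\lambda_i\,\mathbb E\int_0^{T_{v,i}}e^{-\alpha t}\,dt.$$
Letting $\alpha\downarrow0$ and using (1) gives $g^*\ge g_0$.

For the limit, use the round-trip policy based at a node attaining $g_0$. As the arrival rates tend to zero, so does the mean wait before a job's trip begins. Little's law then gives $g^*/g_0\to1$.

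Finally, let $y$ attain $g_0(H,\omega)$, and let $i$ minimize $y(i)$. Then $\delta(i,j)\le y(i)+y(j)\le2y(j)$ for all $j$. Since $i$ is a node of $G$, we obtain $g_0(G,\omega)\le2g_0(H,\omega)$. $\square$

*Proof of Theorem 4.2.* Write $\bar i$ for the demand point paired with $i$.

(a) The intermediate stages of $H$ are the minimal vectors with all coordinates at least one. For such vectors, the constraints with $\delta(i,j)=2$ hold automatically. If $y(i)+y(\bar i)>4$, then the larger of these two coordinates can be lowered within $P$. If $y(i)+y(\bar i)=4$ for every $i$, then $y$ is minimal by Lemma 3.1(a). Each pair therefore takes one of the values $(1,3)$, $(2,2)$ and $(3,1)$, which gives $3^{d/2}$ stages. The claim follows from Corollary 3.4.

(b) Form a set $I$ by choosing one demand point from each pair, independently and uniformly at random. Fix a node $v$ of $G$. Since $p_v(i)+p_v(\bar i)\ge4$, the values $\min\{p_v(i),4\}$ at the chosen points are independent, lie in $[0,4]$, and have means at least two. The inequality of Hoeffding (1963) gives
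$$\mathbb P\left(\sum_{i\in I}p_v(i)\le(2-\eta)\frac d2\right)\le\exp(-\eta^2d/16).$$
By a union bound, there is a set $I$ for which this sum exceeds $(2-\eta)d/2$ at every node of $G$.

Take $\tau=c_i=1$ and $\mu_i=1/\zeta$ for all $i$. Let $\lambda_i=\varepsilon$ for $i\in I$, and $\lambda_i=\varepsilon\zeta$ otherwise. The hull has a node with coordinates 1 on $I$ and 3 elsewhere, so
$$g_0(H,\omega)\le\frac{\varepsilon d}{2}\,(1+4\zeta+\zeta^2),\qquad g_0(G,\omega)\ge\varepsilon\min_v\sum_{i\in I}p_v(i).$$
Choose $\zeta>0$ so small that $g_0(G,\omega)/g_0(H,\omega)>2-\eta$. This ratio does not depend on $\varepsilon$. By Lemma 4.1, the same strict inequality holds for $g^*(G,\omega)/g^*(H,\omega)$ when $\varepsilon$ is small enough. $\square$
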